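# Beating 5/4 for the Asymmetric Traveling Salesman Problem with Distances One and Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $\varepsilon>0$, we obtain a deterministic polynomial-time $(\frac{23}{19}+\varepsilon)$-approximation for the asymmetric traveling salesman problem with distances one and two. Here $\frac{23}{19}<1.211$, and the best previous ratio, due to Bläser (2004), is $\frac54$. The result follows from an algorithm that partitions any Hamiltonian digraph on $n\ge5$ vertices into at most $(\frac4{19}+\varepsilon)n$ paths. For the maximum asymmetric traveling salesman problem with weights zero and one, this gives the ratio $\frac{15}{19}-\varepsilon$ in place of $\frac34$ on instances that have a tour of weight $n$. The algorithm patches a cycle cover by a matching on half-edges, and it chooses the cover by a local search whose objective is corrected from round to round.

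**Keywords and phrases** approximation algorithm, asymmetric traveling salesman problem, path partition, half-edges, local search

## 1 Introduction

This paper concerns the asymmetric traveling salesman problem with distances one and two, or (1,2)-ATSP. We are given a complete digraph in which every arc has length 1 or 2, and we look for a shortest tour. Equivalently, we want a tour with as many arcs of length 1 as possible. This is the maximum asymmetric traveling salesman problem (MAX ATSP) with weights zero and one. Both are optimization versions of the directed Hamiltonian cycle problem. They are APX-hard [15], and it is NP-hard to approximate (1,2)-ATSP within any factor below $\frac{207}{206}$ [9].

Vishwanathan [16] obtained the ratio $\frac{17}{12}$ for (1,2)-ATSP, and Bläser and Siebert [5] improved it to $\frac43$. In 2004 Bläser [3] gave a $\frac34$-approximation for MAX ATSP with weights zero and one, which implies $\frac54$ for (1,2)-ATSP. Paluch [12] found a simpler algorithm with the same guarantees, using the half-edges of Paluch, Elbassioni and van Zuylen [14]. To our knowledge, neither ratio has been improved since. In a digraph promised to be Hamiltonian, these algorithms guarantee a partition of the vertices into about $n/4$ paths.

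We reduce this number to $(\frac4{19}+\varepsilon)n$ for every fixed $\varepsilon>0$ (Theorem 11). This gives the ratio $\frac{23}{19}+\varepsilon$ on all instances of (1,2)-ATSP (Corollary 12). For MAX ATSP with weights zero and one, we get a tour of weight at least $\frac{23\,OPT-8n}{19}-\varepsilon n$. For small $\varepsilon$, this beats $\frac34 OPT$ when $OPT/n$ exceeds $\frac{32}{35}$ by a constant. We do not improve the ratio $\frac34$ for smaller values of $OPT$, and we obtain no new ratio for arbitrary weights.

For MAX ATSP with arbitrary nonnegative weights, the ratio $\frac23$ is proved in [8] and [14], and $\frac7{10}$ is given in [13]. For the symmetric problem with distances one and two, $\frac87$-approximations appear in [2] and [1]. The general metric ATSP can be approximated within a factor below 15 [18].

The obstacle, as in [14], is that a cycle cover may contain many 2-cycles, and finding a best cover without them is APX-hard [4]. Our approach has two parts.

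First, we split every arc of a given cover into a tail and a head. Two other cycles can be attached to these half-edges, and a maximum matching selects the attachments. Roughly speaking, a cycle that the matching fails to use can be charged to two arcs of the cover that the optimal tour avoids. A 2-cycle then accounts for four arcs, which corresponds to the old bound $n/4$.

Second, we find further arcs to charge. Local search can remove a 2-cycle unless the exchange creates another one. This happens only at arcs of the cover that the optimal tour traverses backwards. We therefore keep a forecast of the directions used by the optimal tour and turn it into prices for the local search. A round that does not give the bound we need yields a linear inequality separating the forecast from the tour, and we move the forecast accordingly. After a constant number of rounds, the 2-cycles can also be charged to arcs that the first part did not need.

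Several ingredients are borrowed. The tail and head nodes come from the gadget of [14], and patching cycles by a matching goes back to [15, 16]. Local search along short alternating paths is used for undirected problems in [2, 6], and local search with a modified objective is studied in [10]. The forecast is updated by projected gradient steps [19], in a way similar to round-or-cut arguments [7] and to defensive forecasting [17].

## 2 Patching a Cycle Cover with Half-Edges

Let $G=(V,A)$ be a digraph with $n\ge5$ vertices and no loops or parallel arcs. All paths and cycles in $G$ are directed, and a single vertex counts as a path. A *triangle* is a cycle of length three. For an ordered pair $e=(i,j)$, we write $\bar e=(j,i)$.

▶ **Definition 1.** A *partial cover* is a set $H\subseteq A$ in which every vertex has at most one outgoing and at most one incoming arc. It partitions $V$ into cycles and $q=n-|H|$ paths. If $q>0$, we add $q$ *artificial* arcs that join these paths into one cycle $Z_0$, which may be a loop. The resulting cycle cover $C$ is the *completion* of $H$. If $q=0$, then $C=H$ and there is no $Z_0$.

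An artificial arc is never regarded as a member of $A$, even if it is parallel to one. The paths built in this section may contain artificial arcs, which we delete later.

▶ **Definition 2.** Let $C$ be a cycle cover.

- A *link* is a pair of distinct cycles of $C$ joined by an arc of $A$. The two cycles are its *guests*.
- A *bridge* consists of an arc $(i,j)$ on a cycle $Y$ of $C$ and two further distinct cycles $Z,Z'$, such that $A$ has an arc from $i$ to $Z$ and an arc from $Z'$ to $j$. We call $Y$ its *host* and $Z,Z'$ its *guests*.

A *plan* is a set of links and bridges in which every cycle is a guest at most once and the bridges use distinct arcs of $C$.

A plan may use the same cycle as a host and as a guest. The next lemma shows that this does no harm.

▶ **Lemma 3.** *Given a cycle cover with $c$ cycles and a plan with $N$ elements, we can partition $V$ into at most $c-N$ paths in polynomial time.*

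**Proof.** Repeat the following step as long as possible. Take an unmarked cycle $Y$ that hosts a bridge whose two guests host no bridge. Mark $Y$, and delete the element of the plan in which $Y$ is a guest, if there is one.

The bridge that caused $Y$ to be marked is never deleted, since its guests are never marked. The number of elements plus the number of marked cycles stays at least $N$.

At the end, let $U$ be the set of unmarked hosts. Every bridge hosted in $U$ has a guest that is a host. That guest lies in $U$, because marked cycles are not guests. At least $|U|$ bridges are hosted in $U$, and their guests are distinct. Hence every member of $U$ hosts exactly one of these bridges and is a guest of exactly one, and each of these bridges has exactly one guest outside $U$. Replace each of them by the link between its host and its guest outside $U$. We obtain a plan of the same size in which the hosts are exactly the marked cycles, and no host is a guest.

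Now each link turns two cycles into one path. If a marked cycle hosts $t\ge1$ bridges, we delete their $t$ arcs and extend each of the resulting $t$ paths by one guest at each end. This turns $2t+1$ cycles into $t$ paths. Every remaining cycle is opened into a path. We have saved one path for every element of the plan and one for every marked cycle. ◀

We find a plan by computing a matching.

▶ **Definition 4.** The undirected graph $\Gamma$ has a node for every cycle of $C$ and two nodes $\mathrm{tail}_e$ and $\mathrm{head}_e$, called *half-edges*, for every $e\in C$. Its edges are:

- $\{Z,Z'\}$, whenever $Z$ and $Z'$ form a link;
- $\{\mathrm{tail}_e,\mathrm{head}_e\}$, for every $e\in C$;
- $\{\mathrm{tail}_e,Z\}$, whenever $e=(i,j)$ is not on $Z$ and $A$ has an arc from $i$ to $Z$;
- $\{\mathrm{head}_e,Z\}$, whenever $e=(i,j)$ is not on $Z$ and $A$ has an arc from $Z$ to $j$.

For a set $Q$ of nodes, let $V(Q)$ be the set of vertices on the cycles in $Q$. An arc of $C$ is *private* to $Q$ if its two half-edges are in $Q$ but its cycle is not.

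We call $Q$ *absorbable* if $1\le|V(Q)|\le32$ and $V(Q)$ can be partitioned into one or two paths of $G$ that can be inserted into distinct private arcs. A path can be inserted into $(i,j)$ if $A$ has an arc from $i$ to its first vertex and an arc from its last vertex to $j$.

Absorbability can be tested in polynomial time by enumeration. A connected component is *odd* if it has an odd number of nodes.

▶ **Lemma 5.** *Given a cycle cover $C$ with $c$ cycles, we can compute in polynomial time a set $X$ of nodes of $\Gamma$, a family $\mathcal K$ of odd components of $\Gamma-X$, none of them absorbable, and a partition of $V$ into at most*
$$\min\Big\{c,\ \tfrac12\big(c+|\mathcal K|-|X|\big)\Big\}$$
*paths.*

**Proof.** By the Gallai–Edmonds theorem [11], we can compute a node set $X_0$ with the following properties.

- Every even component of $\Gamma-X_0$ has a perfect matching.
- Every odd component has a perfect matching after any one of its nodes is removed.
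- The nodes of $X_0$ can be assigned to distinct adjacent odd components.

To choose the assignment, take a maximum matching in the bipartite graph between $X_0$ and the non-absorbable odd components. Then add the absorbable odd components to this bipartite graph, and augment until $X_0$ is covered. Suppose that $d$ absorbable odd components are now assigned and $u$ are not.

Augmentation uncovers no component, so the initial matching missed exactly $d$ nodes of $X_0$. By the deficiency form of Hall's theorem, we can compute $X'\subseteq X_0$ that is adjacent to exactly $|X'|-d$ non-absorbable odd components. Let $\mathcal K$ consist of the other non-absorbable odd components, and let $X=X_0\setminus X'$. The members of $\mathcal K$ have no neighbor in $X'$, so they are components of $\Gamma-X$. The number of unassigned odd components is
$$|\mathcal K|+(|X'|-d)+d+u-|X_0|=|\mathcal K|-|X|+u.$$

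Extend the assignment to a matching $M$ of $\Gamma$ that misses one node in each unassigned odd component and no other node. If the component is absorbable, choose the missed node to be a cycle.

The edges of $M$ between cycles give links. The arcs whose two half-edges are both matched to cycles give bridges. For any other arc, at most one edge of $M$ meets its half-edges. So we have a plan with $N\ge|M|-n$ elements. Since $\Gamma$ has $c+2n$ nodes,
$$c-N\le\tfrac12\big(c+|\mathcal K|-|X|+u\big).\tag{1}$$

Consider an unassigned absorbable odd component $Q$ with $m$ cycles. Delete all elements of the plan that have a guest in $Q$. There are at most $m-1$ of them, because $M$ misses a cycle of $Q$. No remaining bridge uses an arc private to $Q$, since $M$ matches the nodes of $Q$ only to one another.

No remaining bridge is hosted in $Q$ either. Its guests would be adjacent to its host and outside $Q$, so both would lie in $X_0$. Its two half-edges would then lie in distinct odd components, although they are adjacent.

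We now insert $V(Q)$ into one or two private arcs, which removes $m$ cycles from the cover. These arcs lie on cycles adjacent to $Q$, hence on cycles in $X_0$. Different components have different private arcs. We can therefore do this for all $u$ components at once, and the remaining links and bridges form a plan for the new cover. The quantity $c-N$ drops by at least $u$. The lemma follows from (1) and Lemma 3. ◀

## 3 Cycle Covers with Few 2-Cycles

From now on, the analysis assumes that $G$ has a Hamiltonian cycle $O$. The algorithm does not know $O$. We identify $O$ with its incidence vector.

Fix an integer $k\ge3$. Suppose that every ordered pair $e$ of distinct vertices has a price $\lambda_e\in[-1,1]$. For a partial cover $H$, let $c_2(H)$ be its number of 2-cycles, and set
$$\Phi(H)=k(n-|H|)+\lambda(H)+\tfrac34c_2(H),\qquad \lambda(H)=\sum_{e\in H}\lambda_e.$$
We call $H$ *locally optimal* if no partial cover $H'$ with $|H\triangle H'|\le4k^2$ satisfies $\Phi(H')\le\Phi(H)-1/k$. Starting from the empty set, we reach such a cover after $O(k^2n)$ improvements.

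▶ **Lemma 6.** *Let $H$ be locally optimal, with completion $C$ and $q=n-|H|$. Then $q\le6n/k$. Moreover, there is a set $S\subseteq H$ such that*
$$\tfrac34c_2(H)\le\lambda(O)-\lambda(H)+\tfrac34|S|+3n/k\tag{2}$$
*and the following hold.*

*(i) Every $e\in S$ has $\bar e\in O\setminus H$.*

*(ii) Suppose that $(u,v)\in S$ lies on a triangle $(u,v,w)$ of $H$. Then $(v,u)$ is the only arc of $O$ with both ends on the triangle. Furthermore, let $a,b,a',b'$ be the vertices with $(a,v),(u,b),(a',w),(w,b')\in O$. Then $C$ does not contain both an arc from $a$ to $b'$ and an arc from $a'$ to $b$.*

**Proof.** Call two arcs of $H\triangle O$ *neighbors* if they leave the same vertex or enter the same vertex. An arc of $H\setminus O$ has exactly two neighbors, and an arc of $O\setminus H$ has at most two. The components of this relation are paths and cycles that alternate between $H$ and $O$.

We divide $O\setminus H$ into *blocks*. If a component has fewer than $2k^2$ arcs of $O$, these form one block. Otherwise we divide them into consecutive blocks of at least $k^2$ and fewer than $2k^2$ arcs. An arc of $H\setminus O$ is a *boundary arc* if its neighbors lie in different blocks. The number $\beta$ of boundary arcs is at most $n/k^2$.

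For a block $P$, let $R(P)$ be the set of neighbors of its arcs. Then $H_P=(H\setminus R(P))\cup P$ is a partial cover, and it differs from $H$ in fewer than $4k^2$ arcs. A boundary arc belongs to two of the sets $R(P)$, and every other arc of $H\setminus O$ belongs to one. Thus
$$\sum_P\big(|H_P|-|H|\big)=q-\beta,\qquad \sum_P\big(\lambda(H_P)-\lambda(H)\big)\le\lambda(O)-\lambda(H)+\beta.$$

Call $e\in H$ *exposed* if $\bar e$ lies in a block $P$ and $e\notin R(P)$. Let $\xi$ be the number of exposed arcs. Since $O$ has no 2-cycle, the blocks together create $\xi$ new 2-cycles, and every 2-cycle of $H$ is destroyed by at least one block. Summing $\Phi(H_P)-\Phi(H)>-1/k$ over the at most $n$ blocks gives
$$kq+\tfrac34c_2(H)\le\lambda(O)-\lambda(H)+\tfrac34\xi+(k+1)\beta+n/k.\tag{3}$$

Let $S$ consist of the exposed arcs that do not violate (ii). We bound the number of the others. At most $2\beta$ exposed arcs lie on triangles that have a boundary arc. So let $(u,v)$ be exposed and lie on a triangle $(u,v,w)$ with no boundary arc.

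A second arc of $O$ within the triangle could only be $(u,w)$ or $(w,v)$. Either one shares a neighbor on the triangle with $(v,u)$, so it would lie in the same block as $(v,u)$. It would also be a neighbor of $(u,v)$, contradicting exposure. This proves the first assertion of (ii).

Suppose next that $(a,b')$ and $(a',b)$ are both in $H$. Then
$$(a,v),\ (u,v),\ (u,b),\ (a',b),\ (a',w),\ (v,w),\ (v,u),\ (w,u),\ (w,b'),\ (a,b')$$
is a whole component. Its five arcs of $O$ form one block, which again contradicts exposure. Thus (ii) can fail only if $C$ has an artificial arc leaving $a$ or $a'$. Such an arc determines the triangle, so this happens at most $q$ times.

Hence $\xi\le|S|+2\beta+q$. Since $(k+\frac52)\beta\le2n/k$, inequality (3) yields
$$(k-1)q+\tfrac34c_2(H)\le\lambda(O)-\lambda(H)+\tfrac34|S|+3n/k.$$
This implies (2). The right side is at most $15n/4$, so $q\le6n/k$. ◀

We next choose the prices. A *forecast* is a nonnegative vector $x$, indexed by the ordered pairs of distinct vertices, such that $\sum_jx_{(i,j)}\le1$ for every $i$. The forecasts form a convex polytope that contains $O$. For each ordered pair $e$, we define four linear forms:
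$$f^1_e(z)=z_e-\tfrac34z_{\bar e},\qquad f^2_e(z)=\tfrac14(z_e-z_{\bar e}),$$
$$f^3_e(z)=\tfrac18(z_e+z_{\bar e}),\qquad f^4_e(z)=\tfrac25z_e-\tfrac7{20}z_{\bar e}.$$

▶ **Lemma 7.** *Given a forecast $x$, we can compute prices $\lambda_e\in[-1,1]$ such that $\lambda\cdot x=0$, $\|\lambda\|_2^2\le n$, and for every $e$,*
$$\lambda_e+\lambda_{\bar e}\ge0\qquad\text{and}\qquad-\lambda_e\le f^s_e(x)\quad(s=1,2,3,4).$$

**Proof.** Consider a pair $e,\bar e$ with $x_e\ge x_{\bar e}$. If $x_e=0$, set both prices to zero. Otherwise let
$$r=x_{\bar e}/x_e,\qquad t=\max\big\{\tfrac14(1-r),\ \tfrac34-r\big\},\qquad\lambda_e=-t\,x_{\bar e},\qquad\lambda_{\bar e}=t\,x_e.$$
We have $0\le t\le\frac34$ and $\|x\|_2^2\le n$. This gives all claims except the inequalities involving the forms. Since $f^4=\frac15f^1+\frac45f^2$, it suffices to check $s\le3$.

For $\bar e$, the definition of $t$ says that $-tx_e$ is at most both $f^1_{\bar e}(x)$ and $f^2_{\bar e}(x)$. Also $-tx_e\le0\le f^3_{\bar e}(x)$.

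For $e$, we have $-\lambda_e=tr\,x_e$. The inequality $tr\le\frac14(1-r)$ follows from $r\le1$ for the first choice of $t$, and from $(2r-1)^2\ge0$ for the second. Hence $-\lambda_e\le f^2_e(x)\le f^1_e(x)$. Finally, $tr\le\frac18(1+r)$ follows from $\frac14r(1-r)\le\frac1{16}$ for the first choice, and from $8r^2-5r+1>0$ for the second. ◀

The form that we use for an arc depends on the output $X,\mathcal K$ of Lemma 5. A cycle of $C$ is a *hub* if it lies in $X$ or equals $Z_0$. A triangle of $H$ is *lone* if it is the only cycle in some member of $\mathcal K$.

Let $H^*$ be the set of arcs of $H$ that are not on 2-cycles of $H$. For $e\in H^*$ on a cycle $Z$ of $C$, put
$$f_e=\begin{cases}f^1_e&\text{if $Z$ is a hub,}\\ f^2_e&\text{if $Z$ is a triangle that is neither a hub nor lone,}\\ f^3_e&\text{if $Z$ is a lone triangle,}\\ f^4_e&\text{if $Z$ is not a hub and }|Z|\ge4.\end{cases}$$

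**The algorithm.** Start with $x=0$ and perform $9k^2$ rounds of the following steps.

1. Compute $\lambda$ from $x$ by Lemma 7.
2. Compute a locally optimal partial cover $H$ and its completion $C$.
3. Apply Lemma 5 to $C$. Delete the artificial arcs from the resulting paths, and record the partition.
4. Form the affine function
$$g(z)=\lambda\cdot z-\lambda(H)-\sum_{e\in H^*}f_e(z).$$
Replace $x$ by the forecast closest in Euclidean distance to $x+\frac1{9k}\nabla g$.

Return the recorded partition with the fewest paths.

Step 4 consists of one projection onto a simplex for each vertex. For fixed $k$, the algorithm runs in polynomial time and returns a partition into paths of $G$, whether or not $G$ is Hamiltonian.

▶ **Lemma 8.** *In some round, $g(O)\le n/k$.*

**Proof.** In every round, Lemma 7 gives
$$g(x)=-\lambda(H\setminus H^*)-\sum_{e\in H^*}\big(\lambda_e+f_e(x)\big)\le0.$$
The forms $f_e$ involve disjoint sets of coordinates, and each has norm at most $\frac54$. Hence $\|\nabla g\|_2\le3\sqrt n$.

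If $g(O)>n/k$, then $\nabla g\cdot(O-x)=g(O)-g(x)>n/k$. Projection onto the forecasts does not increase the distance to $O$. So the next forecast $x'$ satisfies
$$\|x'-O\|_2^2<\|x-O\|_2^2-\frac{2}{9k}\cdot\frac nk+\frac{9n}{81k^2}=\|x-O\|_2^2-\frac n{9k^2}.$$
Initially $\|x-O\|_2^2=n$, so this cannot happen in all $9k^2$ rounds. ◀

## 4 Counting the Paths

Fix a round given by Lemma 8, and let $S$ be the set given by Lemma 6. Until Theorem 11, assume that $C$ has $c\ge2$ cycles. Then at most $|Z|-1$ arcs of $O$ have both ends on a given cycle $Z$.

The *load* of $e\in H^*$ is $f_e(O)+\frac34$ if $e\in S$, and $f_e(O)$ otherwise. A 2-cycle $Z$ of $H$ has *value* $\mathrm{val}(Z)=\frac{11}4$. The value of any other cycle of $C$ is its length minus the total load of its arcs in $H^*$.

Lemma 8 says that $\lambda(O)-\lambda(H)\le\sum_{e\in H^*}f_e(O)+n/k$. By (2), the quantity $\frac34c_2(H)$ therefore exceeds the total load by at most $4n/k$. Consequently,
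$$\sum_Z\mathrm{val}(Z)\le n+4n/k.\tag{4}$$
For a cycle $Z$ that is not a hub, we call $\mathrm{val}(Z)-\frac{19}8$ its *surplus*.

▶ **Lemma 9.**

*(i) The value of a hub is at least the number of its arcs that are not in $O$.*

*(ii) A cycle $Z$ that is neither a hub nor a lone triangle has surplus at least $\max\{\frac18,\frac{|Z|}{24}\}$. If it is not a triangle, its surplus is at least $\frac38$.*

*(iii) A lone triangle has surplus at least $\frac38$ if it has no arc of $S$, and surplus $-\frac14$ otherwise.*

**Proof.** (i) This is clear for a 2-cycle of $H$. On any other hub, an arc $e\in H^*$ has load 1 if $e\in O$. It has load at most 0 if $\bar e\in O$, and load 0 otherwise.

(ii) A 2-cycle has surplus $\frac38$. A triangle with no arc of $S$ has total load at most $2\cdot\frac14$. A triangle with an arc of $S$ has total load $-\frac14+\frac34$, by Lemma 6(ii). In both cases its value is at least $\frac52$, so its surplus is at least $\frac18$.

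If $|Z|\ge4$, an arc $e$ of $Z$ has load at most $\frac25$ when $e$ or $\bar e$ is in $O$, and load 0 otherwise. The surplus is therefore at least
$$|Z|-\tfrac25(|Z|-1)-\tfrac{19}8=\frac{24|Z|-79}{40}\ge\max\Big\{\frac38,\frac{|Z|}{24}\Big\}.$$

(iii) With no arc of $S$, the total load is at most $2\cdot\frac18$. Otherwise it equals $\frac18+\frac34$, by Lemma 6(ii). ◀

▶ **Lemma 10.** $\displaystyle\sum_Z\mathrm{val}(Z)\ge\tfrac{19}8\big(c+|\mathcal K|-|X|-3\big)$.

**Proof.** Give a budget of 1 to each arc of a hub that is not in $O$, and a budget of $\frac{19}8$ to each half-edge in $X$. At most one hub lies outside $X$. By Lemma 9(i), it suffices to show that all budgets and surpluses together amount to at least $\frac{19}8(|\mathcal K|-2)$.

We disregard the member of $\mathcal K$ that contains $Z_0$ and the member with $V(Q)=V$, if they exist. Neither contains a lone triangle, so every negative surplus lies in one of the remaining members. We distribute the budgets so that each remaining $Q\in\mathcal K$ has at least $\frac{19}8$, counting its *income* from the budgets and the surpluses of its cycles.

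Let $e=(i,j)$ be an arc of $C$ on a cycle outside $Q$. We say that $Q$ *touches* $\mathrm{tail}_e$ if the successor of $i$ on $O$ is in $V(Q)$. It touches $\mathrm{head}_e$ if the predecessor of $j$ on $O$ is in $V(Q)$.

Each half-edge is touched by at most one component. If $Q$ touches a half-edge of $e$, then $e\notin O$. Both that half-edge and the cycle of $e$ are then adjacent in $\Gamma$ to a cycle of $Q$. Hence the half-edge lies in $Q\cup X$ and the cycle of $e$ lies in $X$. In particular, $e$ has a budget.

The budgets of an arc $e$ and of its half-edges are distributed as follows.

- If neither half-edge is in $X$, both lie in the same component of $\Gamma-X$. If that component touches one of them, it receives the budget of $e$.
- If exactly one half-edge $h$ is in $X$, the budget of $h$ goes to the component containing the other half-edge. If a component touches $h$, it receives the budget of $e$.
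- If both half-edges are in $X$, each gives its budget to the component that touches it, if any.

Thus $Q$ receives 1 for every private arc that has a half-edge touched by $Q$. It receives at least 1 for every other half-edge that it touches.

If $Q$ contains an even number of cycles, possibly none, then it contains an odd number of half-edges. So some arc has one half-edge in $Q$ and the other in $X$. The income is then at least $\frac{19}8$, and no surplus in $Q$ is negative.

Now let $Q$ contain an odd number of cycles. The tour $O$ enters $V(Q)$ some number $p\ge1$ of times, so $Q$ touches $2p$ half-edges and has income at least $p$. There are three cases.

*Case 1: the income is less than 2.* Then $p=1$, and the two touched half-edges belong to one private arc. The part of $O$ within $V(Q)$ is a single path that can be inserted into this arc. Since $Q$ is not absorbable, $|V(Q)|\ge33$. By Lemma 9(ii), the surpluses sum to at least $\frac{33}{24}=\frac{11}8$. With the income, this gives at least $\frac{19}8$.

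*Case 2: the income is at least 2, and $Q$ has no lone triangle with an arc of $S$.* The component has either one cycle or at least three. In both situations, Lemma 9 gives a total surplus of at least $\frac38$. Again we reach $\frac{19}8$.

*Case 3: $Q$ has a lone triangle $(u,v,w)$ with $(u,v)\in S$.* Use the notation of Lemma 6(ii). Then $Q$ touches four half-edges: the tails of the arcs of $C$ leaving $a$ and $a'$, and the heads of those entering $b$ and $b'$. Its income is at least 3 unless these four half-edges belong to just two private arcs.

By Lemma 6(ii), two such arcs cannot be $(a,b')$ and $(a',b)$. If they were $(a,b)$ and $(a',b')$, we could insert the path $(v,u)$ into the first and the vertex $w$ into the second, so $Q$ would be absorbable. The income is therefore at least 3, and $3-\frac14>\frac{19}8$. ◀

▶ **Theorem 11.** *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm that partitions the vertex set of a given digraph into paths. If the digraph is Hamiltonian and has $n\ge5$ vertices, the number of paths is at most $(\frac4{19}+\varepsilon)n$.*

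**Proof.** If $n<\max\{5,4/\varepsilon\}$, we find an optimal partition by enumeration. For a Hamiltonian digraph it has one path, and $1\le\frac4{19}n$ when $n\ge5$.

Otherwise, run the algorithm of Section 3 with $k=\max\{3,\lceil14/\varepsilon\rceil\}$, and consider the round given by Lemma 8. If $c=1$, Lemma 5 produces one path. If $c\ge2$, then Lemma 10 and (4) show that it produces at most
$$\tfrac12\big(c+|\mathcal K|-|X|\big)\le\tfrac4{19}\big(n+4n/k\big)+\tfrac32$$
paths. Deleting the artificial arcs adds at most $q\le6n/k$ paths. The total is at most
$$\tfrac4{19}n+7n/k+2\le\big(\tfrac4{19}+\varepsilon\big)n.\qquad◀$$

▶ **Corollary 12.** *For every fixed $\varepsilon>0$, the following can be computed in deterministic polynomial time.*

*(i) For any instance of (1,2)-ATSP, a tour of length at most $(\frac{23}{19}+\varepsilon)\,OPT$.*

*(ii) For any $n$-vertex instance of MAX ATSP with weights zero and one, a tour of weight at least $\frac{23\,OPT-8n}{19}-\varepsilon n$. If $OPT=n$, this equals $(\frac{15}{19}-\varepsilon)\,OPT$.*

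**Proof.** We may assume $n\ge5$. Let $G$ consist of the arcs of length 1 in (i), and of the arcs of weight 1 in (ii). Let $h$ be the number of arcs outside $G$ in an optimal tour. We try all values $h\in\{0,\dots,n\}$ and keep the best result, so we may assume that $h$ is known.

Add $h$ new vertices to $G$, each with arcs to and from all old vertices. Replacing each tour arc outside $G$ by a detour through its own new vertex shows that the enlarged digraph is Hamiltonian. Apply Theorem 11 to it with $\varepsilon/2$ in place of $\varepsilon$, and then delete the new vertices. This leaves a partition of $V$ into at most
$$h+\big(\tfrac4{19}+\tfrac\varepsilon2\big)(n+h)$$
paths of $G$. Joining them in any order gives a tour with at most that many arcs outside $G$.

In (i) we have $OPT=n+h$, so the tour has length at most $(\frac{23}{19}+\frac\varepsilon2)\,OPT$. In (ii) we have $OPT=n-h$, so the tour has weight at least
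$$OPT-\big(\tfrac4{19}+\tfrac\varepsilon2\big)(2n-OPT)\ge\frac{23\,OPT-8n}{19}-\varepsilon n.\qquad◀$$

## References

1. A. Adamaszek, M. Mnich, and K. Paluch. New approximation algorithms for (1,2)-TSP. In *Proceedings of ICALP*, 2018.
2. P. Berman and M. Karpinski. 8/7-approximation algorithm for (1,2)-TSP. In *Proceedings of SODA*, 2006.
3. M. Bläser. A 3/4-approximation algorithm for maximum ATSP with weights zero and one. In *Proceedings of APPROX*, LNCS 3122, pages 61–71, 2004.
4. M. Bläser and B. Manthey. Approximating maximum weight cycle covers in directed graphs with weights zero and one. *Algorithmica*, 42(2):121–139, 2005.
5. M. Bläser and B. Siebert. Computing cycle covers without short cycles. In *Proceedings of ESA*, 2001.
6. M. Bosch-Calvo, F. Grandoni, Y. Kobayashi, and T. Noguchi. A PTAS for weighted triangle-free 2-matching. arXiv:2603.09144, 2026.
7. R. D. Carr, L. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proceedings of SODA*, 2000.
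8. H. Kaplan, M. Lewenstein, N. Shafrir, and M. Sviridenko. Approximation algorithms for asymmetric TSP by decomposing directed regular multigraphs. *J. ACM*, 52(4):602–626, 2005.
9. M. Karpinski and R. Schmied. Improved inapproximability results for the shortest superstring and related problems. In *Proceedings of CATS*, 2013.
10. S. Khanna, R. Motwani, M. Sudan, and U. Vazirani. On syntactic versus computational views of approximability. *SIAM J. Comput.*, 28(1):164–191, 1998.
11. L. Lovász and M. D. Plummer. *Matching Theory*. North-Holland, 1986.
12. K. Paluch. Maximum ATSP with weights zero and one via half-edges. arXiv:1408.1431, 2014.
13. K. Paluch. New approximation algorithms for maximum asymmetric traveling salesman and shortest superstring. arXiv:2005.10800, 2020.
14. K. Paluch, K. Elbassioni, and A. van Zuylen. Simpler approximation of the maximum asymmetric traveling salesman problem. In *Proceedings of STACS*, pages 501–506, 2012.
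15. C. H. Papadimitriou and M. Yannakakis. The traveling salesman problem with distances one and two. *Mathematics of Operations Research*, 18:1–11, 1993.
16. S. Vishwanathan. An approximation algorithm for the asymmetric travelling salesman problem with distances one and two. *Information Processing Letters*, 44(6):297–302, 1992.
17. V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *Proceedings of AISTATS*, 2005.
18. J. Vygen. Better approximation guarantee for asymmetric TSP. arXiv:2603.14334, 2026.
19. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of ICML*, 2003.
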